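# Broadcast Networks with a Sequence of Less-Noisy Receivers: The Capacity Region Is Uncomputable for Four Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **For a broadcast channel whose receivers form a less-noisy sequence, superposition coding gives the private-message capacity region when there are at most three receivers. For degraded receivers it does so for any number. We prove that the less-noisy problem has no computable solution for four or more receivers. No algorithm, given a finite four-receiver less-noisy channel with rational transition probabilities and a vector of rational weights, approximates the weighted sum-rate capacity within any fixed constant. The alphabets and the weights are part of the input. Consequently, no single-letter or finite-letter formula with computable cardinality bounds describes this class, and superposition coding over any fixed number of letters can lose an arbitrarily large rate.**

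# I. INTRODUCTION

A channel $W$ is *less-noisy* than a channel $W'$ with the same input $X$, written $W\succeq W'$, if $I(U;W')\le I(U;W)$ for all $P_{UX}$. We use one symbol for a channel and its output. Farsani [1] showed that successive decoding achieves the sum-rate capacity of interference networks of any size whose receivers are ordered in this way. For the sum-rate, therefore, less-noisy networks behave like degraded ones. This paper asks whether the same holds for the capacity region.

The simplest such network is the Broadcast Channel (BC) with one private message per receiver and
$$Y_1\succeq Y_2\succeq\cdots\succeq Y_K. \tag{1}$$
Superposition coding is optimal for every $K$ if the chain is degraded [2]. Under (1) it is optimal for $K=2$, by Körner and Marton [3], and for $K=3$, by Nair and Wang [4]. The case $K\ge4$ is posed as an open problem in [5, Ch. 5].

Let $C_\lambda$ denote the maximum of $\sum_k\lambda_kR_k$ over the capacity region.

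***Theorem 1)*** *Fix any $\Delta>0$. There is no algorithm that, given a finite-alphabet BC with rational transition probabilities satisfying (1) with $K=4$, and rational weights $0<\lambda_1<\lambda_2<\lambda_3<\lambda_4\le2$, outputs a number within $\Delta$ of $C_\lambda$.*

*Earlier work.* For the weaker more-capable order, superposition coding already fails with three receivers [6]. Uncomputability has recently been proved for relay and interference channels; see [7] and the work of Peng and others reviewed there. Those results do not cover (1), where the sum-rate capacity is simply the capacity of $Y_1$.

Our starting point is the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick [9], [10]. The closest argument is Xiao's for quantum capacity [8]. As there, channel uses play the role of the points of a permutation action, each letter carries an identifier and proposed labels, and a matching is recovered from prediction at all sampling densities. That argument uses a difference of two quantum entropies. A difference of two classical output entropies is additive by the Csiszár–Körner identity [12], so a different mechanism is needed.

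*The mechanism.* The weights reward a code when, given the message of $Y_4$, some outputs of $Y_4$ predict others. An ordinary superposition code would collect this reward by putting the predictions in its cloud center. We forbid this by requiring each prediction to come with a bias $s$ on an auxiliary input bit, called a tag. A bias of size $s$ known to the encoder is charged about $s^{-1/2}$ units of reward. A bias of the same size produced by channel noise is charged only about $s^{1/2}$, because a less-noisy receiver can dominate that noise by seeing the tag with probability of order $s^2$. Thus the reward can be collected only by physically copying symbols between channel uses, and the pattern of copies defines permutations.

Section II contains preliminaries. Section III shows that four receivers can realize an alternating sum of mutual informations. Section IV encodes the halting problem in such a sum.

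# II. PRELIMINARIES

Logarithms are natural, $h$ is the binary entropy, and
$$d(\beta)=\ln2-h\Big(\frac{1+\beta}2\Big)=\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}.$$
Thus $d''\ge1$ and
$$\beta^2\ln2-d(\beta)\ge(\ln2-\tfrac12)\,\beta^2(1-\beta^2). \tag{2}$$

The relation $W\succeq W'$ holds exactly when $g(P)=I(P,W)-I(P,W')$ is concave [11]. Replacing one component at a time shows that it is preserved by products of channels, and by appending a common output that is conditionally independent given the input. The same replacement gives the Csiszár–Körner identity in the form
$$I(X^m;W^m|S)-I(X^m;W'^m|S)=\sum_i\mathbb E\,g\big(P_{X_i|S,W_{<i},W'_{>i}}\big)\le\sum_i\mathbb E\,g(P_{X_i|S'}). \tag{3}$$
Here $S$ is independent of the outputs given $X^m$, and $S'$ is any function of $S$.

Under (1) with $K=4$, Fano's inequality and superposition coding over blocks give
$$C_\lambda=\sup_n\frac1n\max\sum_{k=1}^4\lambda_kI(U_k;Y_k^n|U_{k+1}), \tag{4}$$
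where $U_1$ is the input block, $U_5$ is constant, $U_4$ is a function of $U_3$, and $U_3$ is a function of $U_2$.

***Definition 1:*** *A **clause system** consists of a finite alphabet $\mathcal A$, a letter $\iota\in\mathcal A$, and finitely many clauses. Each clause is a finite nonempty set of nonempty words. A **model** assigns permutations $\sigma_a$ of a finite nonempty set $\Omega$ to the letters, with $\sigma_{wa}=\sigma_w\circ\sigma_a$. A point $\omega$ is **good** if $\sigma_\iota\omega\ne\omega$ and every clause contains a word $w$ with $\sigma_w\omega=\omega$.*

***Lemma 1)*** *From a Turing machine one can compute a clause system with the following properties. If the machine halts, there is a model in which $\sigma_\iota$ is an involution and all points are good. Otherwise, the fraction of good points is bounded away from $1$ over all models.*

*Proof of Lemma 1)* We use [9, Ths. 7.3–7.4] and [10], restated in [8, Prop. 2]. From the machine one can compute a Boolean function $\Phi$ of finitely many statements "$\sigma_w\omega=\omega$", with $w$ in a free group. (Take the conjunction of the challenges of the subgroup test.) If the machine halts, $\Phi$ holds at every point of some finite action. Otherwise, the fraction of points satisfying $\Phi$ is bounded away from $1$ over all finite actions.

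Write $\Phi$ as a monotone formula in these statements and their negations. Add generators $\iota$ and $z_{w,c}$, $c=1,2,3$. Replace "$\sigma_w\omega\neq\omega$" by
$$\bigvee_{c=1}^3\big[\sigma_{z_{w,c}}\omega=\sigma_\iota\omega\ \text{ and }\ \sigma_{z_{w,c}}\sigma_w\omega=\sigma_w\omega\big].$$
This implies the replaced statement whenever $\sigma_\iota\omega\ne\omega$.

Conversely, given a perfect action, take two copies and let $\sigma_\iota$ exchange them. Properly 3-color each nontrivial cycle of $\sigma_w$, and let $\sigma_{z_{w,c}}$ exchange the copies exactly at points of color $c$. The new formula then holds everywhere.

The new formula is monotone in fixed-point statements, so it is a conjunction of clauses. Add the word $\iota$ to each clause, which does not change the good points. Replace each inverse $a^{-1}$ by a new letter $\bar a$, add the clause $\{a\bar a\}$, and replace the empty word by $\iota\bar\iota$. If all but a fraction $\epsilon$ of the points are good, this last step changes the action of each word on only a fraction $O(\epsilon)$. ■

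The next lemma is the biased form of the Friedgut–Kalai–Naor theorem.

***Lemma 2)*** **[13], [14]** *Fix $u\in(0,1)$ and let $x_j$ be independent Bernoulli($u$) bits. Suppose a function of finitely many $x_j$ is within $\epsilon$ in $L^2$ of both a $\{0,1\}$-valued function and an affine function. Then it is within $o(1)$ of $0$, $1$, some $x_j$, or some $1-x_j$, as $\epsilon\to0$, uniformly in the number of bits.*

***Lemma 3)*** *Given a finite set $\mathcal E$ and rational $\eta\in(0,1)$, one can compute $L$ with the following property. Let $K_t\in\mathbb F_2^L$ and $E_t\in\mathcal E$ for $t\le n$. Let $\Upsilon_t:\mathcal E\to\mathbb F_2^L$ be independent uniformly random maps, independent of $(K^n,E^n,S)$. Then*
$$H\big((K_t+\Upsilon_t(E_t))_t\,\big|\,\Upsilon^n,S\big)\ge H(K^n,E^n|S)-\eta H(K^n|S)-\eta n. \tag{5}$$
*Every larger $L$ also works.*

*Proof of Lemma 3)* First take $n=1$ and no $S$. Let $\mathcal L=\{k:P(K=k)\ge2^{-L/2}\}$. Guess $E$ as the unique $e$ with $K+\Upsilon(E)-\Upsilon(e)\in\mathcal L$. Markov's inequality and the union bound give
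$$P_e\le3H(K)/L+|\mathcal E|2^{-L/2}.$$
Since $h(P_e)\le\eta/2+P_e\ln(4/\eta)$, Fano's inequality gives $H(E|K+\Upsilon(E),\Upsilon)\le\eta H(K)+\eta$ for large $L$.

In general, the entropy of $E^n$ given the sums, the maps and $S$ is at most
$$\sum_tH(E_t|K_t+\Upsilon_t(E_t),\Upsilon_t,K^{t-1},S)\le\eta H(K^n|S)+\eta n,$$
because $E^{t-1}$, the sums and the maps determine $K^{t-1}$. This is equivalent to (5). ■

***Lemma 4)*** *Given rational $\eta>0$, one can compute rational channels $W_1\succeq W_2$ with input $\pm1$ and a computable $\kappa>0$ with the following property. As a function of the input mean $\beta$, their information difference $g$ satisfies $g(0)\le\kappa$ and*
$$0\le g(\beta)\le g(0)-\kappa(|\beta|-\eta). \tag{6}$$

*Proof of Lemma 4)* Put $c_j=j/(2m)$ and expand in partial fractions:
$$\psi(y)=\frac{(1-y^2)^{m-1}}{\prod_{j=1}^m(1-c_j^2y^2)}=\sum_{j=1}^m\frac{\alpha_jc_j^2}{1-c_j^2y^2},\qquad \alpha=\sum_j|\alpha_j|.$$
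With probability $\alpha_j^+/\alpha$, the channel $W_1$ reveals $j$ and applies the binary symmetric channel of correlation $c_j$. Otherwise it erases. Define $W_2$ likewise from $\alpha_j^-$.

The $j$th component has mutual information $d(c_j)-d(c_j\beta)$. Hence $g$ is even, $g(\pm1)=0$, and $g''=-\psi/\alpha\le0$. Therefore
$$g(0)-g(\beta)=\frac1\alpha\int_0^1\psi(y)(|\beta|-y)^+dy.$$
Take $\kappa=\alpha^{-1}\int_0^1\psi$. We have $\int_0^1\psi\ge1/m$, while $\psi$ decays exponentially in $m$ away from $0$. So for large $m$ the mean of $y$ under the normalized density $\psi$ is below $\eta$, which gives (6). ■

# III. FOUR RECEIVERS REALIZE AN ALTERNATING SUM

***Definition 2:*** *A **ladder** consists of a rational $\delta\in(0,1]$, a computable real function $c$ on a finite input alphabet, and six rational channels on that alphabet with*
$$G_1\succeq G_2=(G_3,E_2),\qquad G_3\succeq G_4=(G_5,E_3),\qquad G_5\succeq G_6.$$
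*Write $I_m=I(X^n;G_m^n|U)$. The **value** of the ladder is*
$$\Theta=\sup_{n,\,P_{UX^n}}\frac1n\Big[(1+\delta)I(U;G_6^n)+I_5-I_4+I_3-I_2+I_1+\sum_t\mathbb E\,c(X_t)\Big]. \tag{7}$$

***Theorem 2)*** *From a ladder and rational $\epsilon>0$ one can compute a BC and weights as in Theorem 1, and a rational $b$, such that $|C_\lambda-b-\Theta|\le\epsilon$.*

*Proof of Theorem 2)* Take a small rational $\eta$, and take $L$ from Lemma 3 for the alphabets of both $E_2$ and $E_3$. The BC input is $(X,K_1,K_2,K_3)$, with $K_1\in\mathbb Z_M$ and $K_2,K_3\in\mathbb F_2^L$. The outputs are
$$\begin{aligned}
Y_1&=(G_1,\ K_2,\ K_3,\ K_1+N_X),\\
Y_2&=(G_3,\ K_3,\ \Upsilon,\ K_2+\Upsilon(E_2)),\\
Y_3&=(G_5,\ \Upsilon',\ K_3+\Upsilon'(E_3)),\\
Y_4&=G_6.
\end{aligned}$$
The maps $\Upsilon,\Upsilon'$ are drawn afresh at each use. Put $\nu_m(x)=H(G_m|X=x)$. Choose a rational constant $b_0$ independent of $\eta$, an integer $M$, and rational laws for the fresh noise $N_x$, so that $\ln M-H(N_x)$ is within $\eta$ of
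$$b_0+c(x)+\nu_2(x)-\nu_3(x)+\nu_4(x)-\nu_5(x).$$

The order (1) holds because
$$Y_1\succeq(G_2,K_2,K_3)\succeq Y_2\succeq(G_4,K_3)\succeq Y_3\succeq G_5\succeq Y_4.$$
Set $\lambda=((1-\eta)^2,\ 1-\eta,\ 1,\ 1+\delta)$.

Omit block superscripts. Write $H_m(S)=H(G_m|S)$, $\Lambda=nL\ln2$, $K=(K_2,K_3)$, and $\Lambda_1=\sum_t\mathbb E[\ln M-H(N_{X_t})-\nu_1(X_t)]$. By (5), the terms of (4) satisfy
$$\begin{aligned}
I(U_3;Y_3|U_4)&\le\Lambda+H_5(U_4)-H_4(U_3,K_3)-(1-\eta)H(K_3|U_3)+\eta n,\\
I(U_2;Y_2|U_3)&\le\Lambda+H_3(U_3,K_3)-H_2(U_2,K)+H(K_3|U_3)\\
&\qquad-H(K_3|U_2)-(1-\eta)H(K_2|U_2,K_3)+\eta n,\\
I(U_1;Y_1|U_2)&\le\Lambda_1+H_1(U_2,K)+H(K|U_2).
\end{aligned}$$
In the weighted sum, the entropies of $K_2$ and $K_3$ have a nonpositive total. Replacing $\lambda_1,\lambda_2$ by $1$ in front of $H_1,H_2,H_3,\Lambda_1$ costs $O(\eta n)$, with a computable constant independent of $L$. The less-noisy conditions give
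$$\begin{aligned}H_3(U_3,K_3)-H_4(U_3,K_3)&\le H_3(U_4)-H_4(U_4),\\ H_1(U_2,K)-H_2(U_2,K)&\le H_1(U_4)-H_2(U_4).\end{aligned}$$
Taking $U=U_4$ in (7), we obtain $C_\lambda\le\Theta+b_0+(2-\eta)L\ln2+O(\eta)$.

Conversely, given $(U,X)$, take independent uniform $K_1,K_2,K_3$. Put $U_4=U$, $U_3=(U,K_3)$ and $U_2=(U,K)$. The three terms are at least
$$\Lambda+H_5(U)-H_4(U),\qquad\Lambda+H_3(U)-H_2(U),\qquad\Lambda_1+H_1(U).$$
This gives the matching lower bound. It remains to choose $\eta$ small. ■

# IV. ENCODING THE HALTING PROBLEM

Fix a clause system. Let $\mathcal W$ consist of all letters and all nonempty prefixes of words in clauses. For $w\in\mathcal W$, let $w^-$ be $w$ without its last letter. Choose $\ell$ so that $r=2^\ell-1\ge36\ell^2|\mathcal W|^2$.

## IV.A) The ladder

*Points and labels.* One input letter describes two points. A block of length $n$ thus describes $\Omega=\{1,\dots,n\}\times\{0,1\}$. Let $J$ exchange the two points of each letter.

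A point $\omega$ has an *identifier* $V_\omega\in\{\pm1\}^\ell$ and *labels* $L_{\omega,w}\in\{\pm1\}^\ell$ for $w\in\mathcal W$. Put $L_{\omega,\emptyset}=V_\omega$. The input alphabet imposes
$$L_{\omega,\iota}=V_{J\omega},\qquad V_\omega\in\{L_{\omega,w}:w\in\mathcal C\}\quad\text{for every clause }\mathcal C. \tag{8}$$

*Ports.* Each point has one *identifier port*, and one *in-port* and one *out-port* for every $a\in\mathcal A$. A port $i$ has $r$ *features* $Z_k\in\{\pm1\}$, indexed by $k\in i$, and two *tags* $A_i,B_i$. Write $Z$ for the collection of all features.

- The features of an identifier port are the $r$ nontrivial characters of $V_\omega$. Its tags are $0$.
- In-ports and out-ports are called *tagged*. Their tags are arbitrary signs. There are $N=4|\mathcal A|n$ tagged ports.

Put $m=6\ell|\mathcal W|$. Assign distinct even sizes in $[m,2m)$ to the triples $(w,e,v)\in\mathcal W\times\{1,\dots,\ell\}\times\{1,2,3\}$. A tagged port of letter $a$ contains disjoint *groups* of features of these sizes, one for each triple whose word ends in $a$. In-ports and out-ports use the same layout.

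The alphabet requires the product over group $(w,e,v)$ to equal coordinate $e$ of $L_{\omega,w}$ at an in-port, and coordinate $e$ of $L_{\omega,w^-}$ at an out-port. There are no other constraints.

*Tests.* The tests of port $i$ are the functions $Z_k(A_i-s)$, $k\in i$. A tagged port also has the test $\prod_{k\in F}Z_k$ for every set $F\subseteq i$ of even size that is not a union of groups. This includes every pair of its features.

*Parameters.* Let $s=\nu^{-2}$ for an integer $\nu\ge2$. Take $W_1,W_2,g,\kappa$ from Lemma 4 with $\eta=s^2$, and a rational $\kappa_0\in[\kappa/2,\kappa]$. Put
$$\delta=s^{10}\min(1,\kappa_0),\qquad q=\delta s^{-9/2},\qquad q'=\frac{\delta s^{-3/2}}{\kappa_0},\qquad p=\frac{s^2}{3(1-s)}.$$

*Channels.* All six channels act independently on the ports. Each port is in *probe mode* with probability $q$, and the mode is visible.

- $G_6$ outputs $\perp$ in probe mode. Otherwise, with probability $(1+sB_i)/4$ it reveals $(k,Z_k)$ for a uniform $k\in i$, and with the remaining probability it is silent.
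- $G_5$ equals $G_6$ outside probe mode. In probe mode it reveals a uniformly chosen test $\tau$ of the port and a random sign $Q_i$ of mean $s\tau(X)/2$.
- $G_4=(G_5,Z)$.
- $G_3$ reveals $Z$ and acts as $G_5$ in probe mode. Outside probe mode it outputs $\hat B_i$, which is $B_i$ with probability $p$ and an erasure otherwise.
- $G_2$ consists of $G_3$ and one more output per tagged port. This is $A_i$ with probability $1-q'$, and $W_2(A_i)$ otherwise. The choice is visible. Let $T$ be the set of ports that show $A_i$.
- $G_1$ is $G_2$ with $W_1$ in place of $W_2$.

Clearly $G_1\succeq G_2$ and $G_5\succeq G_6$. To compare $G_3$ with $G_4$, let $R_i$ indicate that $G_6$ reveals a feature, conditional on the port not being in probe mode. For a tagged port, consider $g_0(\beta)=I(B_i;\hat B_i)-I(B_i;R_i)$ as a function of $\beta=\mathbb EB_i$. With $y=(1+s\beta)/4$,
$$g_0''(\beta)\le-p+\frac{s^2}{16y(1-y)}\le0.$$
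Hence $G_3\succeq G_4$.

*The function $c$.* Let $\Pi_5,\Pi_6$ be the product laws obtained from $G_5,G_6$ by setting $B_i=0$ and replacing all output signs by independent fair signs. Put
$$c(x)=-D\big(G_5(\cdot|x)\,\|\,\Pi_5\big)-\sum_{i\text{ tagged}}\big[(1-q)(g_0(0)+g_0'(0)B_i)+q'g(0)\big].$$
Write $D_m=D(P_{G_m^n|U}\|\Pi_m^n|P_U)$. The bracket in (7) equals
$$\delta D_6-(1+\delta)D(P_{G_6^n}\|\Pi_6^n)-(D_5-D_6)-\Gamma_3-\Gamma_1, \tag{9}$$
where
$$\begin{aligned}\Gamma_3&=(1-q)\sum_{i\text{ tagged}}\big(g_0(0)+g_0'(0)\mathbb EB_i\big)-(I_3-I_4),\\ \Gamma_1&=Nq'g(0)-(I_1-I_2).\end{aligned}$$
Finally, put $\rho=|\mathcal A|\ln2/(8r)$, so that $n\rho=N\ln2/(32r)$.

## IV.B) Achievability

***Theorem 3)*** *If there is a model in which $\sigma_\iota$ is an involution and all points are good, then $\Theta\ge\delta(\rho-C_0|\mathcal A|\sqrt s)$, where $C_0$ is an absolute constant.*

*Proof of Theorem 3)* Identify the model with $\Omega$ so that $\sigma_\iota=J$. Draw independent uniform identifiers and set $L_{\omega,w}=V_{\sigma_w\omega}$. Then (8) holds.

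Join the in-port $(\omega,a)$ to the out-port $(\sigma_a\omega,a)$. The two ends of such an edge have the same required group products. Independently on each edge, draw the features of one end uniformly subject to these products. At the other end, multiply them by a uniform sign vector whose product on every group is $+1$. Let $U$ be the collection of these sign vectors. Draw the $B_j$ of tagged ports independently and fairly, and put $A_i=B_j$ whenever $i$ and $j$ are joined.

Given $U$ and all identifiers, a product of features of a tagged port has mean zero unless it is taken over a union of groups. We now evaluate (9).

*The reward.* Without $U$, the output $G_6^n$ has law $\Pi_6^n$. Given $U$, the only dependence arises when both ends of an edge reveal corresponding features. Hence
$$D_6=\frac N2\cdot\frac{(1-q)^2}{16r}\ln2=(1-q)^2n\rho.$$

*The probes.* Suppose exactly one end of an edge is in probe mode. Each of its tests has mean zero given $U$, the identifiers, and the output of the other end. For product tests, this holds because neither $F$ nor $F\triangle\{k\}$ is a union of groups. For $Z_k(A_i-s)$, the only case to check is that the other end reveals the feature corresponding to $k$. There it follows from
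$$\mathbb E[(B_j-s)(1+sB_j)]=0.$$
Discard the edges with both ends in probe mode. The outputs of the other edges are independent of the identifiers. So all remaining probe signs, including those of identifier ports, are independent and fair given $U$, $G_6^n$ and the chosen tests. On average $Nq^2$ signs were discarded, and thus
$$D_5-D_6\le Nq^2\ln2\le N\delta s.$$

*The term $\Gamma_3$.* Given $(U,Z)$, the bit $B_j$ affects only port $j$ and the probe at its partner $i$. Therefore
$$\Gamma_3=q(1-q)\sum_j\big[I(\hat B_j;Q_i|Z,\tau)-I(R_j;Q_i|Z,\tau)\big].$$
Both terms vanish for product tests. For the other tests, the first equals $(ps^2/8)(1+O(s^2))$. By Pinsker's inequality, the second is at least $(s^2/8)\operatorname{Var}\mathbb E[B_j|R_j]=s^4/24$. Hence $\Gamma_3\le O(Nqs^5)=O(N\delta\sqrt s)$.

*The term $\Gamma_1$.* Apply the equality in (3) with $S=(U,G_3^n,T,A_T)$. The conditional mean of $A_i$ is zero unless port $i$ is in probe mode or its partner's $\hat B_j$ is unerased. Since $g\ge0$,
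$$\Gamma_1\le Nq'g(0)(p+q)=O(N\delta\sqrt s).$$
Substitution in (9) proves the theorem. ■

## IV.C) The converse

***Theorem 4)*** *If $\limsup_{s\to0}\Theta/\delta\ge\rho$, then there are models whose fraction of good points is arbitrarily close to $1$.*

*Proof of Theorem 4)* We work along a sequence $s\to0$. The blocklength may vary with $s$, and $o(n)$ means $n$ times a quantity tending to zero. Constants may depend on the clause system. The subscript $\sim i$ omits the output of port $i$.

Concavity of $g_0$ and (3) give $\Gamma_3\ge0$. From (3) and (6),
$$\Gamma_1\ge\delta s^{-3/2}\sum_{i\text{ tagged}}\mathbb E|a_i|-2N\delta\sqrt s,\qquad a_i=\mathbb E[A_i|U,Z,T,A_{T\setminus i}].$$
Subadditivity of the entropy of the probe signs and $d(\beta)\ge\beta^2/2$ give, for a constant $c_1>0$,
$$D_5-D_6\ge c_1\delta s^{-5/2}\sum_i\sum_{\tau\text{ of }i}\mathbb E\big(\mathbb E[\tau|U,G_{6,\sim i}]\big)^2.$$
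Insert these bounds in (9) for a nearly optimal input, and condition on a value of $U$ that does at least as well as the average. Since $D(P_{G_6}\|\Pi_6^n)=O(n)$ for every input, we obtain a law of $X=X^n$ with
$$D(P_{G_6}\|\Pi_6^n)\ge n\rho-o(n), \tag{10}$$
$$\sum_i\sum_\tau\mathbb E\big|\mathbb E[\tau|G_{6,\sim i}]\big|=o(sn), \tag{11}$$
$$\sum_{i\text{ tagged}}\mathbb E|a_i|=o(sn). \tag{12}$$
From now on $U$ is dropped.

**Step 1: Varying the sampling density.** Give each port an independent uniform $\xi_i\in[0,1]$ and an independent uniformly chosen feature. For $0<u\le1/4$, put
$$R_i=1\{\xi_i<u(1+sB_i)\},\qquad\tilde R_i=1\{\xi_i<u\}.$$
Let $O^u$ reveal the chosen feature and its value at the ports with $R_i=1$. Define $\tilde O^u$ likewise from $\tilde R$. For $k\in i$, put
$$\beta_k=\mathbb E[Z_k|O^u_{\sim i}],\qquad\gamma_k=\mathbb E[Z_k|\tilde O^u_{\sim i}],\qquad\zeta_k=\mathbb E[Z_k|O^u_{\sim i},\tilde O^u_{\sim i}].$$
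For fixed $u<1/4$ and small $s$, the observation $O^u$ is a portwise degraded version of $G_6$. So (11) also holds with $O^u_{\sim i}$ in the conditioning.

We use an area identity in the manner of [15]. In each of $O^u$, $\tilde O^u$ and their pair, a nonsilent symbol $y$ at port $i$ has probability $um_y$ given the other ports, where $m_y$ does not depend on that port's own density. Put $\bar m=\sum_ym_y$. The derivative of the total entropy with respect to that port's density is
$$\mathbb E\Big[-\sum_ym_y\ln(um_y)+\bar m\ln(1-u\bar m)\Big].$$
For $O^u$ we have $m_{(k,z)}=(1+z\beta_k)/(2r)+O(s)$. Integration gives
$$H(O^{1/4})=H_0-\frac1r\int_0^{1/4}\sum_k\mathbb E\,d(\beta_k)\,du+o(n), \tag{13}$$
where $H_0$ is the number of ports times $h(1/4)+\frac14\ln(2r)$.

The same formula holds for $\tilde O$ with $\gamma$. It also holds for the pair with $\zeta$, because the additional symbols have $m_y=O(s)$. At each port the two observations agree with probability $1-O(s)$, so the three entropies differ by $o(n)$. Since $\zeta$ refines both $\beta$ and $\gamma$, and $d''\ge1$,
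$$\int_0^{1/4}\sum_k\mathbb E(\beta_k-\gamma_k)^2\,du=o(n). \tag{14}$$
Pass to a subsequence on which the integrand is $o(n)$ for almost every $u$.

We also have $D(P_{G_6}\|\Pi_6^n)=H_0-H(O^{1/4})+o(n)$, since $q\to0$. The tests of identifier ports are $-sZ_k$, so by (11) these ports contribute $o(n)$ to the integral in (13). Hence (10) gives
$$\int_0^{1/4}\frac1N\sum_{i\text{ tagged}}\sum_{k\in i}\mathbb E\,d(\gamma_k)\,du\ge\ln2\int_0^{1/4}u\,du-o(1). \tag{15}$$

In Steps 2–5, $i$ ranges over tagged ports. Write $\|x\|^2=\sum_i\mathbb Ex_i^2$, and write $x\approx y$ if $\|x-y\|^2=o(n)$.

**Step 2: An information budget.** For fixed $u$ and uniformly bounded functions $\varphi_i(Z,R)$, we claim that
$$\Big|\sum_i\mathbb E[A_i\varphi_i]\Big|\le s\sqrt{\frac{Nu}{1-u}}\;\|\varphi\|+o(sn). \tag{16}$$
Order the ports. Let $a_i'$ be the mean of $A_i$ given $Z$, $T$ and the earlier tags $A_j$, $j\in T$. Let $a_i''$ be its mean given $R$ as well. By Pinsker's inequality and the chain rule,
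$$\mathbb E\sum_{i\in T}(a_i''-a_i')^2\le2I(X;R)\le2\sum_j\mathbb E\,D\big(\mathrm{Ber}(u+usB_j)\,\|\,\mathrm{Ber}(u)\big)=\frac{Nus^2}{1-u}(1+O(s)).$$
By (12) and Jensen's inequality, $\sum_i\mathbb E|a_i'|=o(sn)$. Ports outside $T$ contribute $O(q'n)=o(sn)$. Now (16) follows from Cauchy–Schwarz.

**Step 3: The budget is exhausted.** Fix $u<1/4$ at which the integrand of (14) is $o(n)$. Define
$$h_i=\sum_{k\in i}Z_k\beta_k,\qquad\tilde h_i=\sum_{k\in i}Z_k\gamma_k,\qquad\mu=\frac1N\sum_i\mathbb Eh_i=\frac1N\sum_i\sum_{k\in i}\mathbb E\beta_k^2.$$
Then $h\approx\tilde h$. Applying (11) to the pair tests and to the tests $Z_k(A_i-s)$ gives
$$\|h\|^2=N\mu+o(n),\qquad\sum_i\mathbb E[A_ih_i]=sN\mu+o(sn). \tag{17}$$

Put $\bar h_i=\mathbb E[h_i|Z,R]$, $m_i=\mathbb E[\tilde h_i|Z]$, and
$$Ne=\|h-\bar h\|^2+\|m-\mu\|^2.$$
By orthogonality, $\|\bar h-m\|^2=N(\mu-\mu^2-e)+o(n)$.

The chosen features are independent of $(X,R)$, so $\mathbb E[A_ih_i]=\mathbb E[A_i\bar h_i]$. Also $\sum_i\mathbb E[A_im_i]=o(sn)$ by (12). Apply (16) to $\varphi=\bar h-m$ and use (17). After rearranging,
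$$\mu^2+ue\le u\mu+o(1). \tag{18}$$
In particular, $\limsup\mu\le u$ for almost every $u$.

Combine this with (2), (14) and (15), using bounded convergence. Along a further subsequence, for almost every $u$, we have $\mu\to u$ and
$$\sum_i\sum_{k\in i}\mathbb E\,\gamma_k^2(1-\gamma_k^2)=o(n). \tag{19}$$
Call such $u$ *admissible*. For admissible $u$, (18) gives $e\to0$, that is,
$$h\approx\bar h,\qquad m\approx u. \tag{20}$$
Since $\mathbb E(Z_k\gamma_k-\gamma_k^2)^2=\mathbb E\gamma_k^2(1-\gamma_k^2)$, (19) shows that $\tilde h_i\approx\sum_{k\in i}\gamma_k^2$, and that this is close to an integer. By (17), $\sum_i\mathbb E\,\tilde h_i(\tilde h_i-1)=o(n)$. Hence $\tilde h$ is close to a $\{0,1\}$-valued family.

**Step 4: Each port has one partner.** Fix $u<1/8$ with $u$ and $u/2$ admissible. Such $u$ can be taken arbitrarily small. Primes now refer to density $u/2$.

Put $F_i=\mathbb E[\tilde h_i|Z,\tilde R]$. This also equals $\mathbb E[\tilde h_i|X,R,\tilde R]$, so $\|\tilde h-F\|\le\|\tilde h-\bar h\|$. Thus $F\approx h$, and likewise $F'\approx h'$.

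The observation $O^{u/2}$ is an independent thinning of $O^u$, so $\mathbb E\beta_k\beta_k'=\mathbb E\beta_k'^2$. Using the pair tests again,
$$\sum_i\mathbb EF_iF_i'=Nu/2+o(n).$$
By (20), the conditional means of $F$ and $F'$ given $Z$ are close to $u$ and $u/2$. Hence, up to $o(n)$, their total conditional variances are $Nu(1-u)$ and $N\frac u2(1-\frac u2)$, and their total conditional covariance is $N\frac u2(1-u)$.

Given $Z$, expand $F_i$ and $F_i'$ in the orthonormal product bases of $\tilde R$ and $\tilde R'$. The correlation $\theta$ of $\tilde R_j$ and $\tilde R_j'$ satisfies $\theta^2=(1-u)/(2-u)$. Let $v_1$ and $v_2$ be the total expected weights of $F$ in degree one and in higher degrees. Then $v_1+v_2=Nu(1-u)+o(n)$, and Cauchy–Schwarz applied to the covariance gives
$$\theta^2v_1+\theta^4v_2\ge N\frac{\frac u2(1-u)^2}{1-\frac u2}-o(n)=\theta^2(v_1+v_2)-o(n).$$
So $v_2=o(n)$.

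Apply Lemma 2 conditionally on $Z$. The conditional mean is close to $u$, which excludes $0$, $1$ and $1-\tilde R_j$. Also, $F_i$ does not depend on $\tilde R_i$. We obtain ports $j(i)\ne i$, depending on $Z$, with
$$h_i\approx\sum_{k\in i}\beta_k^2\approx R_{j(i)}. \tag{21}$$

Apply (16) to $\bar h_i-R_{j(i)}$. With (17), this gives
$$sNu=\sum_i\mathbb E[A_iR_{j(i)}]+o(sn)=u\sum_i\mathbb E\big[A_i(1+sB_{j(i)})\big]+o(sn).$$
By (12), it follows that $A_i=B_{j(i)}$ for all but $o(n)$ ports, in expectation. In particular, $j(i)$ is then tagged.

The map $j$ is also nearly injective. In each fiber with at least two elements, let $i^+$ be the cyclic successor of $i$. Then $A_i=A_{i^+}$ with $o(n)$ exceptions. But $i^+$ is a function of $Z$ and lies in $T$ with probability $1-q'$. By (12), such fibers therefore contain only $o(n)$ ports in expectation.

**Step 5: Partners carry the same labels.** Write $O=O^u$, and let $\epsilon\to0$ sufficiently slowly. Call $i$ *typical* at $(Z,O)$ if the following hold:

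- $\sum_{k\in i}\beta_k^2$ is within $\epsilon$ of $R_{j(i)}$;
- each $\beta_k^2$, $k\in i$, is within $\epsilon$ of $\{0,1\}$;
- each test of $i$ has conditional mean at most $\epsilon$ in absolute value, given $O_{\sim i}$.

By (11), (14), (19) and (21), the expected number of atypical ports is $o(n)$.

Suppose $j=j(i)$ is silent. For $l\in j$, let $O[l]$ be $O$ changed so that port $j$ reveals $(l,Z_l)$. Given $Z$, this change multiplies the probability of the observation by at least $u(1-s)/r$. So atypicality at $O[l]$ also affects only $o(n)$ ports in expectation.

Call $i$ *matched* if:

- $j=j(i)$ is tagged and has no other preimage;
- the ports $i$, $j$ and $j(j)$ are silent;
- $i$ and $j$ are typical at $O$, and $i$ is typical at every $O[l]$, $l\in j$.

The expected number of unmatched ports is $O(un)+o(n)$, where the first constant does not depend on $u$.

Let $i$ be matched. The tags change the likelihood of any one port's output only by a factor $1+O(s)$. Hence all features of $i$ and $j$ have mean $o(1)$ given $O$. Moreover, for each $l\in j$ some $k\in i$ has mean $\pm1+o(1)$ given $O$ and the realized value $z$ of $Z_l$. The identity
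$$\mathbb E[Z_k|O,Z_l=z]=\frac{\mathbb E[Z_k|O]+z\,\mathbb E[Z_kZ_l|O]}{1+z\,\mathbb E[Z_l|O]}$$
shows that $|\mathbb E[Z_kZ_l|O]|=1-o(1)$. The pair tests of $j$ force $l\mapsto k$ to be injective, and hence bijective.

The product over two of the three groups with the same $(w,e)$ is identically $1$. The image of their union under the bijection has even size and an almost deterministic product given $O$. It cannot be a test set of $j$, so it is a union of groups.

Each group is the intersection of two such unions, so its image is also a union of groups. The sizes are distinct and lie in $[m,2m)$. Therefore every group is mapped to the group with the same triple $(w,e,v)$.

Thus $i$ and $j$ belong to the same letter, and the labels they carry for each word are *equivalent*. By this we mean that, given $O$, they are equal up to a fixed sign vector with probability $1-o(1)$.

**Step 6: Distinct points have inequivalent identifiers.** Call a silent identifier port $i$ *exposed* if $|\mathbb E[Z_kZ_l|O]|>\epsilon$ for some $k\in i$ and some feature $l$ of another silent identifier port. We claim that the expected number of exposed ports is $o(n)$, again for $\epsilon\to0$ slowly.

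For $k\in i$, consider $O$ with port $i$ set to silent. Choose an eligible $l$ maximizing the absolute correlation, and let $\varsigma$ be the sign of that correlation. Both are functions of $O_{\sim i}$. Put
$$\varphi_k=\varsigma Z_l\,1\{O^{2u}\text{ reveals }l\},$$
with $\varphi_k=0$ if there is no eligible $l$. Identifier ports are sampled independently of $X$, so
$$(1-u)\,\mathbb E[Z_k\varphi_k]=\frac{u}{r(1-u)}\,\mathbb E\Big[1\{i\text{ silent}\}\max_l\big|\mathbb E[Z_kZ_l|O]\big|\Big].$$
Now $\varphi_k$ is a function of $O^{2u}_{\sim i}$ and its independent thinning $O_{\sim i}$. By (11) at density $2u$, the left sides sum to $o(n)$. This proves the claim.

Suppose $\omega\ne\omega'$ have silent, unexposed identifier ports. Expanding in characters gives, for every sign vector $y$,
$$P(V_\omega=y\cdot V_{\omega'}\,|\,O)\le2^{-\ell}+\epsilon, \tag{22}$$
where the product is coordinatewise.

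**Step 7: The model.** Fix a realization of $(Z,O)$ with only $O(un)+o(n)$ unmatched ports and nonsilent or exposed identifier ports. Use this realization to define $j(\cdot)$, and compute probabilities given $O$.

The out-port $(\omega',a)$ carries $V_{\omega'}$ for the word $a$. By Step 5 and (22), apart from $O(un)+o(n)$ exceptions, its partner cannot be another out-port. Its partner is therefore an in-port $(\omega,a)$. Set $\sigma_a\omega=\omega'$, and extend this partial injection to a permutation.

With the same order of exceptions, $L_{\omega,w}$ is equivalent to $L_{\sigma_a\omega,w^-}$ for every $w\in\mathcal W$ ending in $a$. Induct on the length of $w$, using that the $\sigma_a$ are permutations. For all but $O(un)+o(n)$ points $\omega$, two things hold:

- $L_{\omega,w}$ is equivalent to $V_{\sigma_w\omega}$ for every $w\in\mathcal W$;
- the identifier ports of $\omega$, $J\omega$ and all $\sigma_w\omega$ are silent and unexposed.

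Consider such a point. By (8), $V_{J\omega}$ is equivalent to $V_{\sigma_\iota\omega}$. So (22) gives $\sigma_\iota\omega=J\omega\ne\omega$.

If no word of some clause fixed $\omega$, the second condition in (8) would have probability at most $|\mathcal W|2^{-\ell}+o(1)<1$. But that condition always holds. Hence $\omega$ is good. Since $u$ can be arbitrarily small, the theorem follows. ■

## IV.D) Proof of the main result

*Proof of Theorem 1)* Suppose such an algorithm exists. The $t$-fold product of a BC satisfying (1) also satisfies (1), and its weighted capacity is $tC_\lambda$. So $C_\lambda$ can be computed to any precision. By Theorem 2, so can the value of any ladder.

Given a Turing machine, form the clause system of Lemma 1 and its ladders for $\nu=2,3,\dots$. Take $C_0$ in Theorem 3 to be an integer. Search over $\nu$ and over the precision for a certificate that
$$\Theta<\delta\big(\rho-C_0|\mathcal A|\sqrt s\big).$$
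If the machine halts, Theorem 3 shows that no certificate exists. If it does not halt, Lemma 1 and Theorem 4 give $\limsup\Theta/\delta<\rho$, so a certificate is found. The non-halting machines would then be recursively enumerable, which is false. ■

***Corollary 1)*** *Consider finite BCs with rational transition probabilities and private messages that satisfy (1).*

1. *For fixed $K$, an algorithm that approximates all their capacity regions to any given precision exists if and only if $K\le3$.*
2. *For $K=4$, every $n$ and every $\Delta$, there are a channel and weights as in Theorem 1 for which $n$-letter superposition coding falls short of $C_\lambda$ by more than $\Delta$.*
3. *For $K=4$, no algorithm lists valid upper bounds on $C_\lambda$ whose infimum is always within a fixed constant of $C_\lambda$.*

*Proof of Corollary 1)* For $K\le3$, the regions of [3], [4] have cardinality bounds and are computable. For $K\ge4$, apply Theorem 1, appending receivers with constant outputs if $K>4$. This proves Part 1.

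For fixed $n$, the maximum in (4) is computable by the usual cardinality bounds, so Part 2 follows from Theorem 1. These maxima also give lower bounds with supremum $C_\lambda$. Running them alongside the upper bounds in Part 3 would approximate $C_\lambda$ within a constant. ■

***Remarks:***

1. Theorem 1 concerns the class of channels. We do not exhibit one fixed channel with a noncomputable capacity, and we make no claim for fixed alphabets or one fixed weight vector.
2. The theorem excludes formulas that can be evaluated. It does not exclude expressions such as (4), or expressions with auxiliary variables of unbounded size.

# CONCLUSION

Ordering the receivers by the less-noisy relation determines the sum-rate capacity of networks of any size [1]. We showed that it does not make the capacity region computable, even with a single transmitter. For private-message broadcasting the boundary is exact: the region is computable for up to three less-noisy receivers and uncomputable for four or more, while for degraded receivers it is computable for every number.
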